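# Convergence of Radial Search by One Distance Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems of Ermoliev and Ruszczyński for radial search are derived from one estimate of the distance between a minimizer and a point of the search ray. The objective is closed, convex and finite near the origin, its level set through the origin is bounded, and the stepsizes tend to zero and have an infinite sum. The proof needs no conjugate function, no subsequence argument and no preliminary convergence result for the directions.

*Key words:* Convex minimization, radial search, subgradient averaging.

## 1 The method

This note gives a short convergence proof for the radial search method of Ermoliev and Ruszczyński [2]. The problem is

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has two properties:

**(A1)** $f$ is convex and closed, and $X_0=\{x: f(x)\le f(0)\}$ is bounded;

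**(A2)** $0\in\operatorname{int}\operatorname{dom}f$.

In [2], $f$ is required to be co-finite: $\sup_x\{\langle y,x\rangle-f(x)\}<\infty$ for every $y$. Taking for $y$ the coordinate vectors and their negatives shows that $X_0$ is then bounded. Our assumptions therefore cover those of [2].

**ALGORITHM 1**

**Step 0:** Fix $\sigma\in(0,1)$ and $s^0\in\mathbb R^n$, and start with $k=0$.

**Step 1:** Let $\mu_k$ minimize $f(-\mu s^k)$ over $\mu\ge0$, and put $x^k=-\mu_ks^k$.

**Step 2:** Select $g^k\in\partial f(x^k)$ with $\langle g^k,s^k\rangle\le\sigma|s^k|^2$. If $x^k\ne0$, require also $\langle g^k,s^k\rangle\ge-\sigma|s^k|^2$.

**Step 3:** Put $s^{k+1}=s^k+\tau_k(g^k-s^k)$ and return to Step 1 with $k+1$ in place of $k$.

The only earlier convergence proof known to us is that of [2]. It establishes a lemma on recursive inequalities by a subsequence argument, bounds the subgradients, and deduces that $s^k\to0$. It then passes to the conjugate of $f$ and uses its continuity and Fenchel's equality. Of these steps we keep only the bound on the subgradients, which is reproved below.

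Our idea is to follow the point $y^k=-ts^k$ of the search ray, for a large fixed $t$ that appears only in the proof. Step 3 reads

$$y^{k+1}=y^k-t\tau_k\,(g^k+y^k/t).$$

This would be a subgradient step for $f+|\cdot|^2/(2t)$ if $g^k$ had been computed at $y^k$. It was computed at another point of the same ray, but Step 2 controls the resulting error. So we can simply expand the squared distance from $y^k$ to a minimizer.

That expansion is the classical tool for subgradient methods [6]. The link between averaged subgradients and regularized steps is known from dual averaging [4, 5], and the bounds in [4] also combine an averaged gap with a squared distance. Orthogonality supplied by a line search replaces knowledge of problem parameters in [1], and a scale chosen only in the analysis occurs in [3]. No result of these works is needed here.

The stepsizes are those of [2]:

**(A3)** $\tau_k\in[0,1]$, $\ \tau_k\to0$, $\ \sum_{k=0}^\infty\tau_k=\infty$.

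By (A1) and (A2), $f$ has a minimizer $x^*$. Write $f_{\min}=f(x^*)$, $\Delta_k=f(x^k)-f_{\min}\ge0$ and $\alpha=1-\sigma$. Let $R$ bound the norm on $X_0$. Every ray contains $0$, so $x^k\in X_0$, and thus $|x^k|\le R$ and $|x^*|\le R$.

**Lemma 1.1.** *Assume (A1)–(A3). There is a constant $K$ such that, for each $t\ge1$, the numbers $D_k=|ts^k+x^*|^2$ satisfy*

$$D_{k+1}\le(1-\alpha\tau_k)D_k+\tau_k(K-2t\Delta_k) \tag{1.2}$$

*for all sufficiently large $k$.*

**Proof.** We omit the index $k$ from $x,s,g,\mu,\tau,\Delta$ and put $r=t|s|$. Step 2 gives $\langle g,x\rangle\le\sigma\mu|s|^2\le R|s|$ if $x\neq0$, and this bound is trivial if $x=0$. The subgradient inequality therefore yields

$$\langle g,y\rangle\le f(y)-f(x)+R|s|\quad\text{for all }y. \tag{1.3}$$

By (A2) and convexity, $f\le M<\infty$ on some ball $|y|\le\rho$. Maximizing the left side of (1.3) over this ball gives $\rho|g|\le M-f_{\min}+R|s|$. Hence $|g-s|\le C(1+r)$, with $C$ independent of $k$ and $t$.

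Now expand the square:

$$D_{k+1}=D_k+2\tau\,t\langle g-s,\,ts+x^*\rangle+\tau^2t^2|g-s|^2.$$

By Step 2 and (1.3) with $y=x^*$,

$$t\langle g-s,\,ts+x^*\rangle=t^2\langle g-s,s\rangle+t\langle g,x^*\rangle-t\langle s,x^*\rangle\le-\alpha r^2-t\Delta+2Rr.$$

For large $k$ we have $\tau t^2C^2\le\alpha/2$. Since also $D_k\le(r+R)^2$, it follows that

$$D_{k+1}-(1-\alpha\tau)D_k+2\tau t\Delta\le\tau\Big[\alpha(r+R)^2-2\alpha r^2+4Rr+\tfrac\alpha2(1+r)^2\Big].$$

The bracket is a quadratic in $r$ with leading coefficient $-\alpha/2<0$. Its maximum $K$ is finite and depends only on $\alpha$ and $R$. □

The main theorem [2, Thm. 1.4] follows at once.

**Theorem 1.2.** *Under (A1)–(A3), the points generated by Algorithm 1 satisfy*

$$\liminf_{k\to\infty}f(x^k)=\min_{x\in\mathbb R^n}f(x).$$

**Proof.** Otherwise $\Delta_k\ge\epsilon>0$ for all large $k$. Choose $t\geq1$ with $2t\epsilon\ge K+1$. Then (1.2) gives $D_{k+1}\le D_k-\tau_k$ for all large $k$. This is impossible, because $D_k\ge0$ and $\sum\tau_k=\infty$. □

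The same inequality gives the result on averages [2, Thm. 1.5]. Define

$$\bar x^{k+1}=(1-\tau_k)\bar x^k+\tau_kx^k,\quad k=0,1,2,\dots. \tag{1.4}$$

The starting point is left unspecified in [2]. We ask only that some $\bar x^j$ belong to $\operatorname{dom}f$. This is necessary for the conclusion, and it holds, for example, if $\bar x^0=x^0$.

**Theorem 1.3.** *Assume (A1)–(A3), let $\{x^k\}$ come from Algorithm 1, and let $\bar x^j\in\operatorname{dom}f$ for some $j$. Then*

$$\lim_{k\to\infty}f(\bar x^k)=\min_{x\in\mathbb R^n}f(x).$$

**Proof.** For $k\ge j$ the gaps $\bar\Delta_k=f(\bar x^k)-f_{\min}$ are finite and non-negative, and by convexity

$$\bar\Delta_{k+1}\le(1-\alpha\tau_k)\bar\Delta_k+\tau_k\Delta_k.$$

Multiply this by $2t$ and add it to (1.2). The terms with $\Delta_k$ cancel, so $W_k=D_k+2t\bar\Delta_k-K/\alpha$ satisfies

$$W_{k+1}\le(1-\alpha\tau_k)W_k$$

for all large $k$. Since $\sum\tau_k=\infty$, the product of these factors tends to zero, and $\limsup W_k\le0$. As $D_k\geq 0$, we obtain $\limsup\bar\Delta_k\le K/(2\alpha t)$. It remains to let $t\to\infty$. □

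## 2 Non-negativity constraints

A variant of the method is given in [2] for the problem $\min_{x\ge0}f(x)$. Below, $v_+$ denotes the componentwise positive part of $v$.

**ALGORITHM 2**

Put $d^k=(-s^k)_+$ at each iteration. Carry out Steps 1 and 2 of Algorithm 1 with $-d^k$ in place of $s^k$, and leave Steps 0 and 3 unchanged.

In this section $x^*$ is a minimizer of $f$ over $x\ge0$, and $f_{\min}=f(x^*)$. Again $x^k,x^*\in X_0$ and $\Delta_k=f(x^k)-f_{\min}\ge0$. Only the definition of $D_k$ has to change.

**Lemma 2.1.** *Assume (A1)–(A3). For Algorithm 2, the conclusion of Lemma 1.1 holds with the non-negative numbers*

$$D_k=|td^k-x^*|^2+2t\langle s^k+d^k,x^*\rangle=t^2|d^k|^2+2t\langle s^k,x^*\rangle+|x^*|^2.$$

**Proof.** Since $s^k+d^k\ge0$ and $x^*\ge0$, both terms in the first expression are non-negative. Put $w=(1-\tau_k)d^k-\tau_kg^k$. The calculation in Lemma 1.1, with $s=-d^k$, gives for large $k$

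$$|tw-x^*|^2\le(1-\alpha\tau_k)|td^k-x^*|^2+\tau_k(K-2t\Delta_k). \tag{2.1}$$

Next, $-s^{k+1}=w-(1-\tau_k)(s^k+d^k)\le w$. Hence $|d^{k+1}|\le|w|$, as observed in [2], and

$$D_{k+1}\le t^2|w|^2+2t\langle s^{k+1},x^*\rangle+|x^*|^2=|tw-x^*|^2+2t(1-\tau_k)\langle s^k+d^k,x^*\rangle.$$

Inserting (2.1) and using $1-\tau_k\le1-\alpha\tau_k$, we obtain (1.2). □

We thus recover [2, Thms. 2.1 and 2.2].

**Theorem 2.2.** *Under (A1)–(A3), the points generated by Algorithm 2 satisfy*

$$\liminf_{k\to\infty} f(x^k)=\min_{x\ge0}f(x).$$

*If, in addition, one of the averages (1.4) is non-negative and belongs to $\operatorname{dom}f$, then*

$$\lim_{k\to\infty} f(\bar x^k)=\min_{x\ge0}f(x).$$

**Proof.** All later averages are also non-negative and belong to $\operatorname{dom} f$, so their gaps are finite and non-negative. The proofs of Theorems 1.2 and 1.3 now apply word for word, with $D_k$ from Lemma 2.1. □

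## 3 Applications

Two of the examples in [2] have Lipschitz objectives, and a Lipschitz function on $\mathbb R^n$ is never co-finite. Assumption (A1) admits both examples under the conditions below. In each case (A2) is automatic, and we assume (A3).

*Linear inequalities*

Suppose that the system $\langle a_i,x\rangle\le b_i$, $i=1,\dots,m$, has a bounded solution set and a point at which all the inequalities are strict. Let

$$f(x)=\max_{1\le i\le m}\big(\langle a_i,x\rangle-b_i\big).$$

If $X_0$ were unbounded, some $u\ne0$ would satisfy $\langle a_i,u\rangle\le0$ for all $i$, and the solution set would be unbounded too. So (A1) holds. Since $f_{\min}<0$, Theorem 1.2 shows that Algorithm 1 finds a solution after finitely many iterations.

*Constraint aggregation*

Let $h$ be a finite convex function, to be minimized over a compact convex set $Y$ subject to $Ay=b$. The dual problem amounts to minimizing

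$$f(x)=\max_{y\in Y}\{\langle x,b-Ay\rangle-h(y)\}.$$

If $AY$ contains a ball of radius $\rho>0$ centered at $b$, then $f(x)\ge\rho|x|-\max_Yh$, so (A1) holds. By Theorem 1.3, the dual values at the averaged multipliers $\bar x^k$ converge to the dual optimum.

## References

[1] Y. Drori and A.B. Taylor, "Efficient first-order methods for convex minimization: a constructive approach", *Mathematical Programming* 184 (2020) 183–220.

[2] Yu.M. Ermoliev and A. Ruszczyński, "Convex optimization by radial search", working paper WP-95-036, International Institute for Applied Systems Analysis, Laxenburg, 1995. Journal version: *Journal of Optimization Theory and Applications* 91 (1996) 731–738. Our references and comparisons are to the working paper.

[3] J. Grand-Clément, J. Kwon and F. Orabona, "Conic-lifting for learning-rate-free convex optimization", arXiv:2610.39531, 2026.

[4] B. Grimmer and D. Li, "Some primal-dual theory for subgradient methods for strongly convex optimization", arXiv:2305.17323, 2023.

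[5] Yu. Nesterov, "Primal-dual subgradient methods for convex problems", *Mathematical Programming* 120 (2009) 221–259.

[6] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, Berlin, 1985.
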